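# Knowledge Reduction Based on One Divided List

Claude

*Autonomous unpublished manuscript*

**Abstract**

He (2004) showed that a reduct of a decision table with $N$ objects and $m$ condition attributes can be found after two scans, in $O(mN\log N)$ time and $O(N)$ main memory. He's algorithm, TWI-SQUEEZE, builds a tree of "cascade tasks", stores its layers, and matches them against the layers of a second tree.

This paper gives a short proof that needs no trees, stored layers or matching. The first scan puts dividers into one list of the objects, and the second scan takes them out in reverse order. The reduct found is the same. The total working space is $O(N)$, with no auxiliary disk storage, and the time falls to $O(mN)$ for integer-coded tables. Soundness is proved for every tolerance approximation space, consistent or not. At that generality one shortcut of the original algorithm must be omitted, as a two-object example shows.

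## 1. Introduction

A decision table usually has more columns than it needs. A *reduct* is a set of condition attributes that classifies the objects as well as the whole set does, and from which no attribute can be removed (Pawlak, 1991). The problem considered here is to find one reduct quickly.

One family of methods works with the pairs of objects that must be discerned (Skowron & Rauszer, 1992), sometimes guided by an order of the attributes (Wang & Wang, 2001). Listing these pairs is quadratic in $N$. Another family works with partitions of the objects, obtained by sorting (Hoa & Son, 1996) or by divide and conquer (Hu & Wang, 2012). Its simplest member is *backward elimination*, which tries to delete each attribute in turn. The soundness of this strategy is classical (see Yao, Zhao & Wang, 2006). The difficulty is its cost: each of the $m$ tests may involve nearly all the columns, which gives $O(m^2N\log N)$ time.

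He (2004) removed a factor of $m$ by combining, at each attribute, what a first scan has learned on one side of it with what a second scan has retained on the other. That paper is the closest earlier work, and contains the only earlier proof of the bound that I know. I keep its two-sided idea. The simplification is that *all the stages of the first scan can be read from its last stage*, so that each test becomes a test on just two columns.

The tools are old. Storing nested partitions as one list with labelled boundaries is the "partition nest" of McKay's graph isomorphism program *nauty* (see McKay, 1981). The labels are essentially the longest-common-prefix array of Manber and Myers (1993). Replacing pairs by their ranks is the naming method of Karp, Miller and Rosenberg (1972). The contribution here is to use them in place of the whole apparatus of cascade tasks.

Section 2 states the theorem, gives the algorithm and proves its complexity. Section 3 discusses the scope of the theorem, section 4 compares the two proofs, and section 5 concludes. Appendix A proves soundness.

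## 2. Squeeze a Reduct with One List

Let $KS=(U,C\cup D)$ be a decision table with $N\ge2$ objects, condition attributes $C=\{a_1,\dots,a_m\}$ and $t_D$ decision attributes. Put $A_i=\{a_1,\dots,a_i\}$, so that $A_0=\emptyset$. The order is arbitrary. For comparison with TWI-SQUEEZE, it is the order in which the first scan of that algorithm reads the attributes.

### 2.1 The Basic Ideas

**Definition 1:** A *tolerance approximation space* consists of reflexive, symmetric relations $\sim_D$ and $\sim_B$ $(B\subseteq C)$ on $U$, such that $x\sim_B y$ implies $x\sim_A y$ whenever $A\subseteq B\subseteq C$. In *Pawlak's model*, these relations mean equality on the attributes concerned. The *task* left by $B$ and the *positive region* of $B$ are

$$T(B)=\{(x,y): x\sim_B y,\ x\not\sim_D y\},\qquad POS(B)=\{x:\text{no } y \text{ has } (x,y)\in T(B)\}.$$

This is the setting of He's Appendix A. As $B$ grows, $T(B)$ shrinks and $POS(B)$ grows.

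**Definition 2:** Fix one of the following conditions, and call $B\subseteq C$ *sufficient* if it satisfies that condition.

- (P) $POS(B)=POS(C)$.
- (T) $T(B)=T(C)$.
- (H) No pair in $T(B)$ has both its objects in $POS(C)$.

A *reduct* is a sufficient set with no sufficient proper subset.

For a consistent table, all three conditions say that $T(B)=\emptyset$. In general they differ, and all three occur in He's paper: (P) preserves the positive region, (T) preserves the "relative demarcations", and (H) sets the inconsistent objects aside. The proof covers all three. In each case sufficiency depends only on $T(B)$, and

$$C\text{ is sufficient, and every superset of a sufficient set is sufficient.}\tag{$*$}$$

**Definition 3:** *Elimination from* $S\subseteq C$ starts with $R=\emptyset$ and visits the attributes $a_i\in S$ in decreasing order of $i$. It adds $a_i$ to $R$ exactly when $(S\cap A_{i-1})\cup R$ is not sufficient, and finally returns $R$.

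The second scan of TWI-SQUEEZE is elimination from a set $S$. Its first scan obtains $S$ from $C$ by a shortcut: it skips every $a_i$ with $T(A_i)=T(A_{i-1})$.

For the complexity bounds, the table is read-only, a word holds a value, an index or a count, and two values can be compared in constant time.

**Main Theorem** (He, 2004, Theorem A5 and section 2.3, sharpened)**:**

1. *In every tolerance approximation space, elimination from any sufficient set, in particular from $C$, returns a reduct.*
2. *In Pawlak's model, elimination from $C$ can be carried out in two scans of the columns, in $O((m+t_D)N\log N)$ worst-case time and $O(N)$ words of working space. If all values are integers in $\{0,\dots,N\}$, the time is $O((m+t_D)N)$.*
3. *In Pawlak's model, elimination from $C$ returns the same reduct as TWI-SQUEEZE.*

Part 2 is proved in the rest of this section. Parts 1 and 3 are proved in Appendix A.

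### 2.2 Algorithm DIVIDER-SQUEEZE

Write the objects in a list. Each of the $N-1$ gaps between neighbours may hold one labelled *divider*. The dividers cut the list into *blocks*. Let $p(x)$ be the number of the block that currently contains $x$, counted from the left.

For two columns $f$ and $g$, let $rank(f,g)$ be the column that assigns to $x$ the position of $(f(x),g(x))$ among the distinct pairs in sorted order. Two objects have the same rank exactly when they agree on both $f$ and $g$.

**Algorithm DIVIDER-SQUEEZE**

(1) List the objects in any order, with no dividers. Set $R\leftarrow\emptyset$, and $q(x)\leftarrow1$ for all $x$.

(2) FOR $i=1$ TO $m$ DO

- Sort each block by $a_i$.
- Put a divider labelled $i$ in every empty gap whose two neighbours differ on $a_i$.

(3) FOR $i=m$ DOWNTO $1$ DO

- Remove the dividers labelled $i$.
- IF the two columns $p,q$, taken as a set of attributes, are not sufficient, THEN $R\leftarrow R\cup\{a_i\}$ and $q\leftarrow rank(q,a_i)$.

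(4) RETURN $R$. ■

**Proposition 1:** At the test in round $i$ of step (3), two objects agree on $p$ and $q$ if and only if they agree on $A_{i-1}\cup R$. Hence the algorithm performs elimination from $C$.

**Proof:** Round $j$ of step (2) splits each block according to $a_j$. By induction, the blocks after that round are the classes of $\sim_{A_j}$. Later rounds fill only empty gaps and never move an object across a divider. So the dividers with labels at most $j$ cut the *final* list into these same classes.

At the test in round $i$, the remaining dividers are those with labels at most $i-1$. Thus $p(x)=p(y)$ exactly when $x$ and $y$ agree on $A_{i-1}$. Also, $q(x)=q(y)$ exactly when they agree on $R$, since this holds initially and each update preserves it. ■

As an example, take the first table in He's paper.

| Object | $a_1$ | $a_2$ | $a_3$ | $D$ |
|---|---|---|---|---|
| 1 | 1 | 0 | 1 | 0 |
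| 2 | 0 | 0 | 1 | 0 |
| 3 | 1 | 0 | 0 | 1 |
| 4 | 1 | 1 | 0 | 1 |
| 5 | 0 | 1 | 1 | 1 |

Table 1: A small decision table

Step (2) produces the list

$$2\ \big|_2\ 5\ \big|_1\ 3\ \big|_3\ 1\ \big|_2\ 4 .$$

Step (3) then finds the reduct $\{a_2,a_3\}$, as shown in Table 2.

| $i$ | Blocks | Classes of $q$ | Same $p,q$, different decisions | Action |
|---|---|---|---|---|
| 3 | {2}, {5}, {3,1}, {4} | {1,2,3,4,5} | 1 and 3 | keep $a_3$ |
| 2 | {2,5}, {3,1,4} | {1,2,5}, {3,4} | 2 and 5 | keep $a_2$ |
| 1 | {2,5,3,1,4} | {1,2}, {3}, {4}, {5} | none | drop $a_1$ |

Table 2: The second scan

### 2.3 Complexity of Algorithm DIVIDER-SQUEEZE

A *sort* will mean sorting the $N$ objects by keys with at most three components. Heap sort does this in $O(N\log N)$ worst-case time. Radix sort does it in $O(N)$ time if the components lie in $\{0,\dots,N\}$. Both use $O(N)$ words (Knuth, 1998). These are the only outside results needed.

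**Proof of part 2:** First combine the decision attributes into one column $d$ by $t_D$ applications of $rank$.

A round of step (2) is one sort, by $(p,a_i)$. Inserting or removing dividers and recomputing $p$ takes one pass along the list. An update of $q$ is one sort. All sorts outside step (2) use a scratch list.

A test is also one sort, by $(p,q,d)$, followed by $O(N)$ work. Let $B=A_{i-1}\cup R$. By Proposition 1, this sort displays the classes $X$ of $B$, and within them the classes $Y$ of $B\cup D$. Then $POS(B)$ is the union of the classes $X$ with a single decision, and

$$|T(B)|=\sum_X|X|^2-\sum_Y|Y|^2 .$$

The same computation, made once between steps (2) and (3), gives $POS(C)$ and $|T(C)|$. For (P), compare the positive regions. For (T), compare the counts, which is enough because $T(C)\subseteq T(B)$. For (H), check that within each $X$ the objects of $POS(C)$ have the same decision.

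There are therefore at most $3m+t_D+1$ sorts, each with $O(N)$ further work. The storage is a fixed number of arrays of length $O(N)$. The members of $R$ can be output as they are found, since they are never consulted again. Each condition column is read once in step (2) and at most once in step (3). ■

## 3. Further Discussions

### 3.1 Tolerance Relations

Soundness holds in every tolerance space, while the complexity bound, as in He's section 2.3, concerns Pawlak's model. For arbitrary relations, testing all pairs carries out elimination with $O(mN^2)$ similarity queries.

A deterministic algorithm that knows the relations only through such queries cannot avoid the factor $N^2$. Take $C=\{a,b\}$ and two decision classes of size $N/2$. Let $\sim_\emptyset$ relate all objects, and let $\sim_B$ be the identity relation for nonempty $B\subseteq C$. The algorithm must return a singleton, say $\{a\}$. If it has not queried $\sim_{\{a\}}$ on some pair with different decisions, make that pair similar under $\{a\}$. The answers it received are unchanged, but $\{a\}$ is no longer sufficient. Hence it needs at least $N^2/4$ queries.

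### 3.2 Other Results of He's Paper

He also discusses information measures, parallel and incremental versions, and running times for favourable inputs, special tolerance relations and value reduction. These are separate from the main theorem and are not treated here.

## 4. Compare the Two Proofs

Table 3 lists what each proof needs. Here $r=|S|$ is the number of attributes that survive the first scan of TWI-SQUEEZE.

| Purpose | He (2004) | This paper |
|---|---|---|
| Record the first scan | $r$ layers of linked queues of segments, grouped by decision | One list with dividers |
| Select attributes in the first scan | Compare successive tasks | Not needed |
| Recover an earlier stage | Fetch a stored layer | Remove dividers |
| Record the retained attributes | A second sequence of tasks | One column $q$ |
| Combine the two sides | Intersect tasks by segment matching | One sort |
| Prove soundness | Covers, demarcations and positive regions | Property $(*)$, by the classical argument |
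| Working storage | $O(rN)$, of which $O(N)$ must be in main memory | $O(N)$ in total |

Table 3: Ingredients of the two proofs

The delicate step in the earlier analysis is the linear cost of a task intersection. The procedure illustrated in He's Appendix B compares each queue of one task with each queue of the other. There can be of order $N^2$ such pairs, so that bound requires a further argument. The present proof has no such step.

## 5. Conclusions

The two-scan theorem follows from one property of a divided list: sorting inside the blocks preserves every earlier partition. Backward elimination needs those partitions in reverse order, and removing dividers supplies them in that order. Each attribute then costs at most three sorts, and the working space is linear in the number of objects.

## Appendix A: Soundness

The first theorem is part 1 of the Main Theorem. Its proof is the classical argument for backward elimination.

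**Theorem A1:** In every tolerance approximation space, elimination from a sufficient set $S$ returns a reduct.

**Proof:** Consider the union of $R$ and the unvisited attributes of $S$. It starts as $S$, and it loses an attribute only when the remainder is sufficient. So it is always sufficient, and at the end it equals $R$.

If $a_i$ was kept, the set tested at $a_i$ was insufficient. That set contains every other member of the final $R$. By $(*)$, no subset of $R-\{a_i\}$ is sufficient. ■

Soundness and complexity are now both proved. The next theorem is needed only to identify the output with He's, which is part 3.

**Theorem A2:** Suppose that, for every $B\subseteq C$, $x\sim_B y$ holds exactly when $x\sim_{\{a\}}y$ for all $a\in B$. This includes Pawlak's model, and tables in which a missing value matches every value. Let $S=\{a_i:T(A_i)\ne T(A_{i-1})\}$. Then elimination from $S$ and elimination from $C$ return the same reduct.

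**Proof:** The hypothesis gives $T(A\cup B)=T(A)\cap T(B)$. It follows by induction that $T(S\cap A_i)=T(A_i)$: in passing from $i-1$ to $i$, both sides are intersected with $T(\{a_i\})$ if $a_i\in S$, and neither changes otherwise. So, given the same $R$, the two eliminations make the same choice at each $a_i\in S$.

If $a_i\notin S$, then $T(A_{i-1}\cup R)=T(A_i\cup R)$. When elimination from $C$ reaches $a_i$, the set $A_i\cup R$ is sufficient, by the proof of Theorem A1. Hence it also drops $a_i$. ■

**Remark A1:** In a general tolerance space the shortcut can fail. Take two objects with different decisions and rows $(0,0,0)$ and $(0,1,1)$. As in He's section 7.9, call them similar on $B$ if they differ on fewer than two attributes of $B$. Then $T(A_2)=T(A_1)$, so the shortcut discards $a_2$. Yet the only reduct is $\{a_2,a_3\}$.

By Theorem A1 and $(*)$, TWI-SQUEEZE with the shortcut returns a reduct exactly when its first scan leaves a sufficient set. Theorem A1 therefore covers every case in which He's Theorem A5 holds as written. With the shortcut omitted, it covers all tolerance approximation spaces.
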